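\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{Optimal Tractable Relaxation for Block-Coding Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}_{p,\kappa}}
\newcommand{\Fc}{\widetilde{F}}
\newcommand{\Fl}{F_-}
\newcommand{\gc}{\gamma^{\mathrm{c}}}
\newcommand{\Mc}{M^{\mathrm{c}}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
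\maketitle

\begin{abstract}
Obozinski and Bach showed that the latent group Lasso is the tightest convex, positively homogeneous relaxation of a set-cover penalty on the support combined with an $\ell_p$ regularizer. In this paper, we determine exactly how much is lost by relaxing, and we enlarge the class of competitors from convex functions to all polynomial-time algorithms. For arbitrary overlapping blocks and a loss with smoothness $\kappa$, a truncated form of the norm approximates the combinatorial problem within an explicit, dimension-free factor $\gamma_p(\kappa)$. For every $p\in(1,\infty)$ and every $\kappa>0$, any smaller factor is NP-hard to achieve. For $p=2$ the hardness holds for least squares, and $\gamma_2(\kappa)=\sqrt{\kappa/e}+O(1)$. We also compute the exact ratio of the non-homogeneous convex envelope, which is smaller, but only by a lower-order term. Finally, we extend the identity between the relaxations of integral and fractional covers to all monotone regularizers, where it holds up to the sharp factor $1-1/e$.
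\end{abstract}

\section{Introduction}

A common way to express prior knowledge on a sparse vector is to list blocks of variables, give each block a cost, and charge a vector for the cheapest cover of its support. This is the \emph{block-coding} penalty of \citet{HZM}. Its convex counterpart is the latent group Lasso \citep{JOV,OJV}. The main theorem of \citet{OB} links the two: after adding $\|w\|_p^p$ to the block-coding penalty, its largest convex and positively homogeneous lower bound is a multiple of the latent group Lasso norm $\Omega_p$. Moreover, this bound is unchanged if covers are replaced by fractional covers.

That theorem compares $\Omega_p$ with other convex functions. It does not bound the distance between the relaxed and the combinatorial learning problems, and it leaves room for better methods of another kind, such as semidefinite relaxations that use the design matrix. \citet{EBC} dropped homogeneity and described the convex envelope, which is the tightest convex relaxation of all. Convex envelopes are tractable under total unimodularity assumptions \citep{EC}, whereas exact selection of overlapping groups is NP-hard in general \citep{BBCKS}. More is known under a cardinality constraint, where there is no overlap. Rounding of perspective relaxations is studied by \citet{PWE}, \citet{XD} and \citet{YL}, and the role of the condition number by \citet{AS} and, under a small-set expansion hypothesis, by \citet{LMW}. For learning with overlapping blocks, we are not aware of a sharp approximation ratio in the literature.

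In this paper, we determine this ratio. Section~\ref{sec:setting} introduces a truncated form $\Psi_p$ of the norm, a smoothness parameter $\kappa$ for the loss, and a constant $\gamma_p(\kappa)$. Section~\ref{sec:tight} shows that the worst-case ratio of $\Psi_p$ is exactly $\gamma_p(\kappa)$. This bound does not depend on the dimension $d$ or on the blocks, although integral and fractional covers can differ by a factor of order $\log d$. The same section gives the exact ratio of the convex envelope, and shows that $\Omega_p$ itself, used together with the $\ell_p$ term, comes within an additive constant of $\gamma_p(\kappa)$. Section~\ref{sec:hard} contains the main result: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method, convex or not, has a better worst-case ratio than $\Psi_p$. Section~\ref{sec:general} extends the theorem of \citet{OB} to non-separable regularizers.

Several of our tools are borrowed. The function $\Psi_p$ is a perspective relaxation in the sense of \citet{FG} and \citet{GL}, and we round it by the sampling method of \citet{RT}. The hardness proof uses the coverage instances of \citet{Feige} and the encoding of smooth label cover by linear equations due to \citet{GRSW} and \citet{BRS}. Its new step is a product of these two constructions, in which the choice of blocks is almost uncorrelated with the choice of a solution of the equations.

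\paragraph{Notations.}
We write $V$ for a set of $d$ coordinates and $[n]=\{1,\dots,n\}$. For $A\subset V$, $1_A$ is the indicator vector of $A$, and $w_A$ is obtained from $w$ by zeroing the coordinates outside $A$. Inequalities between vectors and the absolute value $|w|$ are coordinatewise. Throughout, $1<p<\infty$, $1/p+1/q=1$ and $c_p=p^{1/p}q^{1/q}$. The $\ell_p$-distance to a set is denoted $\dist_p$. We set $0/0=0$, $a/0=\infty$ for $a>0$, and $0^0=1$.

\section{Block-coding penalties and their relaxations}
\label{sec:setting}

Let $\G$ be a collection of non-empty blocks covering $V$, with costs $F(A)>0$. For $\eta\in\RR^d_+$, let
$$\Omega_\infty(\eta)=\min\Big\{\sum_{A\in\G}\delta_AF(A)\ :\ \delta\geq0,\ \sum_{A\in\G}\delta_A1_A\geq\eta\Big\}.$$
The fractional cover function, or lower combinatorial envelope, is $\Fl(B)=\Omega_\infty(1_B)$. The set-cover function $\Fc(B)$ is the same minimum restricted to $\delta_A\in\{0,1\}$. Every non-decreasing subadditive set-function that vanishes only on $\varnothing$ is of the form $\Fc$, with all non-empty sets as blocks. We study the penalty
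$$\pen(w)=\Fc(\supp(w))+\|w\|_p^p.$$
Positive weights on the two terms can be absorbed in the costs and in the loss.

\subsection{Three relaxations}

By \citet[Sections 2, 3 and 5]{OB}, the largest convex positively homogeneous lower bound of $\pen$ is
\begin{equation}
\label{eq:omega}
c_p\,\Omega_p(w)=\min_{\eta\in\RR_+^d}\ \Omega_\infty(\eta)+\sum_{i\in V}\frac{|w_i|^p}{\eta_i^{p-1}}.
\end{equation}
We define its truncated form as
\begin{equation}
\label{eq:psi}
\Psi_p(w)=\min_{\eta\in[0,1]^d}\ \Omega_\infty(\eta)+\sum_{i\in V}\frac{|w_i|^p}{\eta_i^{p-1}}.
\end{equation}
The objective is jointly convex in $(w,\eta)$, so $\Psi_p$ is convex. Since $\Omega_\infty(\eta)\geq\|\eta\|_\infty\min_AF(A)$, it coincides with $c_p\Omega_p$ near the origin. The third relaxation is the convex envelope $\pen^{**}$. As $\pen$ is finite and non-negative,
\begin{equation}
\label{eq:env}
\pen^{**}(w)=\inf\{\EE\pen(W)\ :\ \EE W=w\},
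\end{equation}
where $W$ is a random vector taking finitely many values. The choice $\eta=1_{\supp(w)}$ in \eqref{eq:psi} shows that $\Psi_p\leq\pen$. Therefore
\begin{equation}
\label{eq:chain}
\max\{c_p\Omega_p,\|\cdot\|_p^p\}\ \leq\ \Psi_p\ \leq\ \pen^{**}\ \leq\ \pen .
\end{equation}

\subsection{Smooth losses}

Because $\pen$ jumps at the origin, \eqref{eq:chain} has no pointwise converse. We compare instead the values of learning problems. Given a loss $\ell$ and a penalty $P$, we write
$$\val(P)=\inf_{w\in\RR^d}\ \ell(w)+P(w).$$

\begin{definition}
For $\kappa>0$, the class $\Loss$ consists of the convex functions $\ell:\RR^d\to\RR_+$ such that every $w$ has an \emph{anchor} $u\in\RR^d$, that is, a point satisfying
\begin{equation}
\label{eq:anchor}
\forall w',\quad \ell(w')\leq\ell_0+\kappa\|w'-u\|_p^p,\qquad\text{where } \ell_0=\ell(w)-\kappa\|w-u\|_p^p .
\end{equation}
\end{definition}
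Taking $w'=u$ shows that $\ell_0\geq0$.

\begin{example}[Least squares and smooth losses]
For $p=2$, every non-negative convex function with a $2\kappa$-Lipschitz gradient is in the class. Indeed, for $u=w-\nabla\ell(w)/(2\kappa)$, \eqref{eq:anchor} is the usual quadratic upper bound. This covers logistic regression, and $\ell(w)=\kappa\|y-Xw\|_2^2$ when $\|X\|_{\rm op}\leq1$.
\end{example}

\begin{example}[Distance losses]
For every $p$ and every non-empty closed convex set $E$, the loss $\kappa\dist_p(\cdot,E)^p$ is in the class, with a nearest point of $E$ as anchor. When $E$ is a single point we call it a \emph{denoising loss}.
\end{example}

\subsection{Two constants}

Let $\alpha=\kappa^{-1/(p-1)}$ and, for $x,r\in[0,1]$,
$$\varphi(x)=(\alpha+x)^{1-p},\qquad\chi(r)=r\,\varphi(0)+(1-r)\,\varphi(1).$$
Then $\varphi(0)=\kappa$, the function $\chi$ is increasing, and H\"older's inequality gives
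\begin{equation}
\label{eq:scalar}
\min_{a\in\RR}\ \kappa|u-a|^p+\frac{|a|^p}{x^{p-1}}=\varphi(x)|u|^p,\qquad\text{attained at } a=\frac{xu}{\alpha+x}.
\end{equation}
Thus $\varphi(x)$ is the relaxed price of a coordinate covered to the extent $x$, and $\chi(r)$ is the expected price of a coordinate left uncovered with probability $r$. We will meet two such probabilities, defined for $t\geq0$ and $x\in[0,1]$:
$$M(t,x)=e^{-tx},\qquad\Mc(t,x)=(1-x)^{\lfloor t\rfloor}\big(1-(t-\lfloor t\rfloor)x\big).$$
The second interpolates $(1-x)^t$ linearly between integer values of $t$. Both are continuous, and convex and non-increasing in $t$. We have $(1-x)^t\leq\Mc\leq M$, and $\Mc<M$ when $tx>0$.

\begin{definition}
The constants $\gamma=\gamma_p(\kappa)$ and $\gc=\gc_p(\kappa)$ are the respective fixed points of
$$\rho(t)=\max_{x\in[0,1]}\frac{\chi(M(t,x))}{\varphi(x)}\qquad\text{and}\qquad\rho^{\rm c}(t)=\max_{x\in[0,1]}\frac{\chi(\Mc(t,x))}{\varphi(x)}.$$
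\end{definition}
Both functions are continuous and non-increasing. They exceed $1$ at $t=1$, since $\chi(1-x)>\varphi(x)$ on $(0,1)$ by strict convexity. The fixed points therefore exist, are unique and exceed $1$. For $p=2$, the equation for $\gamma$ reads
\begin{equation}
\label{eq:gamma2}
\gamma=\max_{x\in[0,1]}\frac{(1+\kappa x)(1+\kappa e^{-\gamma x})}{1+\kappa}.
\end{equation}

\begin{proposition}[Size of the constants]
\label{prop:size}
We have $1<\gc_p(\kappa)<\gamma_p(\kappa)$. For fixed $p$ and $\kappa\to\infty$, both are equivalent to $\big(\frac{p-1}{e}\big)^{1/q}\kappa^{1/p}$. For all $\kappa$, $\sqrt{\kappa/e}\leq\gamma_2(\kappa)\leq\sqrt{\kappa/e}+2$.
\end{proposition}
The proof is in Appendix~\ref{app:size}. From now on, $(M^\bullet,\gamma^\bullet)$ stands for either of the pairs $(M,\gamma)$ and $(\Mc,\gc)$. Our lower bounds rely on a dual description of the constants. For $\lambda,s>0$ and $x\in(0,1]$, let
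\begin{equation}
\label{eq:J}
J^-=\lambda+\kappa s^p+x,\qquad J^+=\min_{t\geq0}\ \lambda t+(s+x)^p\chi(M^\bullet(t,x)).
\end{equation}

\begin{lemma}
\label{lem:saddle}
For every $\gamma'<\gamma^\bullet$, there are rational numbers $\lambda,s>0$ and $x\in(0,1)$ such that $J^+>\gamma'J^-$.
\end{lemma}
\begin{proof}
Let $x$ attain the maximum in the equation defining $\gamma^\bullet$, and let $s=\alpha$. The ratio being maximized equals $1$ at $x=0$, so $x>0$. In the case of $\Mc$ it also equals $1$ at $x=1$, so $x<1$. In both cases, $g(t)=(\alpha+x)^p\chi(M^\bullet(t,x))$ is convex and strictly decreasing. It thus has a subgradient $-\lambda<0$ at $t=\gamma^\bullet$. For this $\lambda$,
$$J^+=\lambda\gamma^\bullet+g(\gamma^\bullet)=\gamma^\bullet\big(\lambda+(\alpha+x)^p\varphi(x)\big)=\gamma^\bullet(\lambda+\alpha+x)=\gamma^\bullet J^-,$$
because $\kappa\alpha^p=\alpha$. Near this point the minimum defining $J^+$ can be restricted to a fixed compact interval. Hence $J^+/J^-$ is continuous in $(\lambda,s,x)$, and a small perturbation gives the result.
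\end{proof}

\section{Tightness of the relaxations}
\label{sec:tight}

\subsection{Rounding}

Given $\delta\geq0$ and $t>0$, select each block $A$ independently with probability $\min\{1,t\delta_A\}$, and let $S$ be the union of the selected blocks. Then
\begin{equation}
\label{eq:sample}
\EE\,\Fc(S)\leq\EE\!\!\sum_{A\text{ selected}}\!\!F(A)\leq t\sum_{A}\delta_AF(A),\qquad\PP(i\notin S)\leq e^{-t\sum_{A\ni i}\delta_A}.
\end{equation}
The set $S$ need not contain the support of the relaxed solution. We use the anchor to choose the coefficients on $S$ and to price the coordinates that are missed.

\begin{lemma}
\label{lem:round}
Let $\ell\in\Loss$, let $u$ be an anchor of $w$, and let $\eta\in[0,1]^d$ and $t\geq\gamma^\bullet$. Let $S$ be a random set with $\PP(i\notin S)\leq M^\bullet(t,\eta_i)$ for all $i$. Then $\hat w=u_S/(1+\alpha)$ satisfies
$$\EE\big[\ell(\hat w)+\|\hat w\|_p^p\big]\leq t\Big(\ell(w)+\sum_i\frac{|w_i|^p}{\eta_i^{p-1}}\Big).$$
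\end{lemma}
\begin{proof}
By \eqref{eq:anchor} and \eqref{eq:scalar},
\begin{equation}
\label{eq:estimator}
\ell(\hat w)+\|\hat w\|_p^p\leq\ell_0+\varphi(1)\sum_{i\in S}|u_i|^p+\varphi(0)\sum_{i\notin S}|u_i|^p.
\end{equation}
The expected contribution of coordinate $i$ to the right-hand side is
\begin{equation}
\label{eq:coord}
\chi(\PP(i\notin S))\,|u_i|^p\leq t\,\varphi(\eta_i)|u_i|^p\leq t\Big(\kappa|w_i-u_i|^p+\frac{|w_i|^p}{\eta_i^{p-1}}\Big),
\end{equation}
where we used $t\geq\gamma^\bullet$ and then \eqref{eq:scalar}. We sum over $i$ and use $\ell_0\leq t\ell_0$.
\end{proof}

\subsection{Exact ratios}

The following block systems turn out to be extremal.

\begin{example}[Subset system]
\label{ex:subsets}
Let $V$ be the set of $n$-element subsets $\omega$ of $[L]$, with the $L$ blocks $A_a=\{\omega:a\in\omega\}$. Each block has $dn/L$ elements, and each coordinate lies in $n$ blocks. Any $j\leq L-n$ distinct blocks leave uncovered the fraction
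$$r_j=\prod_{i=0}^{j-1}\Big(1-\frac{n}{L-i}\Big).$$
If $L=n^2\to\infty$, then $r_j=e^{-j/n}+o(1)$, uniformly for bounded $j/n$. If $n=xL\to\infty$ with $x\in(0,1)$ fixed, then $r_j\to(1-x)^j$ for each $j$.
\end{example}

\begin{theorem}[Exact ratios]
\label{thm:ratio}
For every block system and every $\ell\in\Loss$,
\begin{align*}
\val(\Psi_p)\ \leq\ \val(\pen)\ &\leq\ \gamma_p(\kappa)\,\val(\Psi_p),\\
\val(\pen^{**})\ \leq\ \val(\pen)\ &\leq\ \gc_p(\kappa)\,\val(\pen^{**}).
\end{align*}
Neither constant can be decreased, even for denoising losses.
\end{theorem}
\begin{proof}
The left inequalities follow from \eqref{eq:chain}.

\emph{Upper bound for $\Psi_p$.} Fix $w$. Let $\eta$ be optimal in \eqref{eq:psi}, and let $\delta$ be optimal for $\Omega_\infty(\eta)$. Sample $S$ as in \eqref{eq:sample} with $t=\gamma$. Then $\EE\Fc(S)\leq\gamma\,\Omega_\infty(\eta)$ and $\PP(i\notin S)\leq M(\gamma,\eta_i)$. Lemma~\ref{lem:round} gives $\EE[\ell(\hat w)+\pen(\hat w)]\leq\gamma\,(\ell(w)+\Psi_p(w))$.

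\emph{Upper bound for $\pen^{**}$.} Let $W$ be as in \eqref{eq:env} and set $\eta_i=\PP(W_i\neq0)$. By H\"older's inequality, $|w_i|^p/\eta_i^{p-1}\leq\EE|W_i|^p$. With $t=\gc$, draw $\lfloor t\rfloor$ independent copies of $W$, and one more with probability $t-\lfloor t\rfloor$. Let $S$ be the union of their supports. Then $\PP(i\notin S)=\Mc(t,\eta_i)$, and $\EE\Fc(S)\leq t\,\EE\Fc(\supp(W))$ by subadditivity. Lemma~\ref{lem:round} gives $\val(\pen)\leq\gc\,(\ell(w)+\EE\pen(W))$. We take the infimum over $W$ and $w$.

\emph{Sharpness.} Fix $\gamma'<\gamma^\bullet$ and take $(\lambda,s,x)$ from Lemma~\ref{lem:saddle}. In Example~\ref{ex:subsets}, give each block the cost $\lambda dn/(xL)$, and let $\ell(w)=\kappa\|w-(s+x)1_V\|_p^p$. Suppose that an optimal cover of $\supp(w)$ has $j$ blocks, and put $t=jn/(xL)$. By \eqref{eq:scalar},
$$\big(\ell(w)+\pen(w)\big)/d\ \geq\ \lambda t+(s+x)^p\chi(r_j),$$
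where $r_j=0$ for $j>L-n$. This is at least $J^+$ if $t\geq J^+/\lambda$. Take $L=n^2$ in the case of $M$, and $n=xL$ in the case of $\Mc$. Then $r_j=M^\bullet(t,x)+o(1)$ uniformly over the remaining values of $j$, so $\val(\pen)\geq(J^+-o(1))d$.

On the other hand, $\ell(x1_V)=\kappa s^pd$. The choice $\delta_A=x/n$, $\eta=x1_V$ gives $\Psi_p(x1_V)\leq(\lambda+x)d$. When $n=xL$, the vector $x1_V$ is the average of the vectors $1_{A_a}$, and $\pen(1_{A_a})\leq(\lambda+x)d$, so that $\pen^{**}(x1_V)\leq(\lambda+x)d$. In each case the relevant relaxation has value at most $J^-d$.
\end{proof}

For denoising losses, the theorem is a two-sided pointwise comparison between the $\ell_p$ Moreau envelopes of the penalty and of its relaxations. Since every convex lower bound of $\pen$ lies below $\pen^{**}$, it also shows that no convex relaxation of the penalty has a ratio below $\gc_p(\kappa)$.

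\paragraph{Other losses.}
Suppose only that $\ell^{1/p}$ is $\kappa^{1/p}$-Lipschitz for the $\ell_p$-norm, as in $\ell_p$ regression. For $\theta\in(0,1)$ and $\kappa'=(1-\theta)^{1-p}\kappa$, we have $\ell(w')\leq\theta^{1-p}\ell(w)+\kappa'\|w'-w\|_p^p$. Theorem~\ref{thm:ratio}, applied to the loss $\kappa'\|\cdot-w\|_p^p$, gives $\val(\pen)\leq\theta^{1-p}\ell(w)+\gamma_p(\kappa')\Psi_p(w)$. By Proposition~\ref{prop:size}, the ratio of $\Psi_p$ is then still $(1+o(1))\gamma_p(\kappa)$ as $\kappa\to\infty$.

\subsection{The norm without truncation}

A norm grows linearly, so it cannot account for $\|w\|_p^p$ at large scales. Once this term is kept, truncation matters little.

\begin{proposition}
\label{prop:norm}
Let $\Lambda_p=\max\{c_p\Omega_p,\|\cdot\|_p^p\}$ and $\Delta=\chi(e^{-\gamma})/\varphi(1)$. For every block system and every $\ell\in\Loss$,
$$\val(\Lambda_p)\leq\val(\pen)\leq(\gamma+\Delta)\val(\Lambda_p).$$
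Moreover $\Delta\to1$ as $\kappa\to\infty$, and for $p=2$ we always have $\Delta\leq1+4/e$.
\end{proposition}
\begin{proof}
Repeat the first upper bound of Theorem~\ref{thm:ratio} with $\eta$ optimal in \eqref{eq:omega}. Inequality \eqref{eq:coord} still holds when $\eta_i\leq1$. When $\eta_i>1$, we have $\PP(i\notin S)\leq e^{-\gamma}$, so coordinate $i$ contributes at most $\Delta\varphi(1)|u_i|^p\leq\Delta(\kappa|w_i-u_i|^p+|w_i|^p)$. As $\Delta\leq\rho(\gamma)=\gamma$, we obtain
$$\val(\pen)\leq\gamma\big(\ell(w)+c_p\Omega_p(w)\big)+\Delta\|w\|_p^p$$
for all $w$, which proves the inequality. Finally, $\Delta=1+e^{-\gamma}((1+1/\alpha)^{p-1}-1)$ tends to $1$ by Proposition~\ref{prop:size}. For $p=2$ it equals $1+\kappa e^{-\gamma}\leq1+e\gamma^2e^{-\gamma}\leq1+4/e$.
\end{proof}

\section{Optimality among polynomial-time methods}
\label{sec:hard}

In this section $p$ and $\kappa$ are fixed. An instance consists of an explicit list of blocks with rational costs, together with a loss.

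\begin{theorem}[Optimality of the relaxation]
\label{thm:hard}
Let $p\in(1,\infty)$, $\kappa>0$ and $1\leq\gamma'<\gamma_p(\kappa)$. There is a constant $J>0$ such that it is NP-hard to distinguish instances with $\val(\pen)\leq Jd$ from instances with $\val(\pen)>\gamma'Jd$. This holds for losses $\kappa\dist_p(\cdot,E)^p$ with $E$ a rational affine subspace. For $p=2$, these are least-squares losses $\kappa\|y-Xw\|_2^2$ in which $X$ is an orthogonal projector.
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no lower bound on $\val(\pen)$ that is computable in polynomial time has a better worst-case ratio than $\val(\Psi_p)$. The competing bound may depend on the blocks and on the data in any way.

\subsection{Two known reductions}

The first ingredient is the coverage gap of \citet{Feige}, used at all budgets simultaneously as in \citet{FLT}.

\begin{lemma}[Coverage]
\label{lem:cover}
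For all $T,\theta>0$, there is a polynomial-time map from 3-CNF formulas to a finite set $U$, a list of subsets $S_j\subset U$ and an integer $k\geq1$, with the following properties. If the formula is satisfiable, some $k$ of the subsets cover $U$. Otherwise, any $tk$ of them with $t\leq T$ leave uncovered at least a fraction $e^{-(1+\theta)t}$ of $U$.
\end{lemma}

The second ingredient is an affine version of the argument of \citet{GRSW} and \citet[Section 3]{BRS}.

\begin{lemma}[Dispersion]
\label{lem:disp}
For all $R,\tau,\theta>0$, there are an integer $L$ and a polynomial-time map from 3-CNF formulas to a finite set $\N$ and a system of rational linear equations in $z\in(\RR^L)^{\N}$. The system includes the equations $\sum_az_{v,a}=1$ for $v\in\N$, and its solution set $Z$ has the following properties. If the formula is satisfiable, $Z$ contains a point whose components $z_v$ are all standard basis vectors. Otherwise, for every $z\in Z$, at most $\theta|\N|$ indices $v$ satisfy both $\|z_v\|_2\leq R$ and $\|z_v\|_\infty\geq\tau$.
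\end{lemma}

Appendices~\ref{app:cover} and \ref{app:disp} derive these exact forms from label cover.

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Parameters.}
Take $(\lambda,s,x)$ from Lemma~\ref{lem:saddle} for the pair $(M,\gamma)$. Write $x=n_1/n_2$, $m=s+x$ and $\sigma^2=x(1-x)$. Choose a rational $J\geq J^-$ and $\theta\in(0,1/2)$ such that $(1-\theta)(1-2\theta)J^+>\gamma'J$. Set
$$T=\frac{J^+}{\lambda},\qquad R=\frac{m+(J^+/\varphi(1))^{1/p}}{\sigma^3},\qquad\tau=\frac{\theta J^+}{p\,m^{p-1}\kappa}.$$
Apply Lemmas~\ref{lem:cover} and \ref{lem:disp} to the same formula. If $Z$ is empty, the formula is unsatisfiable, and we output a fixed one-dimensional denoising instance of value larger than $\gamma'J$. Assume now that $Z\neq\varnothing$.

\paragraph{The instance.}
Let $\X=U\times[n_2]$ and $V=\N\times\X^L$. Since $L$ is a constant, $d=|\N||\X|^L$ is polynomial in the size of the formula. For $\omega\in\X^L$, let $\xi_a(\omega)=1$ if $\omega_a\in U\times[n_1]$, and $\xi_a(\omega)=0$ otherwise. Expectations below refer to a uniform $\omega$, so that $\xi_1,\dots,\xi_L$ are independent Bernoulli variables with mean $x$. The blocks are the non-empty sets among
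$$A_{v,a,j}=\{(v,\omega):\omega_a\in S_j\times[n_1]\},\qquad\text{each of cost }\lambda|\X|^L/k,$$
together with $V$ itself, of cost $\lceil J^+\rceil d$. The affine subspace is $E=\{u(z):z\in Z\}$, where
$$u(z)_{v,\omega}=s+\sum_az_{v,a}\xi_a(\omega)=m+Y_v(\omega),\qquad Y_v=\sum_az_{v,a}(\xi_a-x).$$
For $p=2$, let $X$ be the orthogonal projector whose kernel is the direction of $E$, and let $y=Xu$ for any $u\in E$. Both are rational and computable in polynomial time, and $\dist_2(w,E)=\|y-Xw\|_2$.

\paragraph{Satisfiable formulas.}
Take $z\in Z$ such that $z_v$ is the basis vector of index $a(v)$, and let $w_{v,\omega}=\xi_{a(v)}(\omega)$. Then $u(z)-w=s1_V$ and $\|w\|_p^p=xd$. The support of $w$ is covered by $k$ blocks for each $v$, at total cost $\lambda d$. Hence $\val(\pen)\leq J^-d\leq Jd$.

\paragraph{Unsatisfiable formulas.}
Fix any $w$, a nearest point $u(z)$ of $E$, and an optimal cover of $\supp(w)$. We may assume that the cover does not use the block $V$, whose cost is at least $J^+d$. Let $t_{v,a}k$ be the number of its blocks with indices $(v,a,\cdot)$, and let $t_v=\sum_at_{v,a}$. Let $D_v$ be the set of $\omega$ such that $(v,\omega)$ is uncovered. Since $w$ vanishes on uncovered coordinates, \eqref{eq:scalar} gives
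$$\frac{\ell(w)+\pen(w)}{d}\geq\frac1{|\N|}\sum_{v\in\N}J_v,$$
where
$$J_v=\lambda t_v+\EE\Big[\big(\varphi(1)+(\varphi(0)-\varphi(1))1_{D_v}\big)\,|m+Y_v|^p\Big]\ \geq\ 0.$$
We show that $J_v\geq(1-2\theta)J^+$ in each of the following three cases.

\emph{Case 1: $t_v\geq T$.} Then $J_v\geq\lambda T=J^+$.

\emph{Case 2: $\|z_v\|_2>R$.} We have $\EE Y_v^2=\sigma^2\|z_v\|_2^2$ and $\EE Y_v^4\leq(3\sigma^4+\sigma^2)\|z_v\|_2^4\leq\|z_v\|_2^4$. H\"older's inequality $\EE Y_v^2\leq(\EE|Y_v|)^{2/3}(\EE Y_v^4)^{1/3}$ then gives $\EE|Y_v|\geq\sigma^3\|z_v\|_2$. By Jensen's inequality, $J_v\geq\varphi(1)(\sigma^3R-m)^p=J^+$.

\emph{Case 3: $t_v<T$ and $\|z_v\|_\infty<\tau$.} Let $C_a\subset\X$ be the union of the sets $S_j\times[n_1]$ over the blocks $A_{v,a,j}$ of the cover, and let $b_a=|C_a|/|\X|$. Then $D_v=\{\omega:\omega_a\notin C_a\text{ for all }a\}$. Lemma~\ref{lem:cover} and the convexity of the exponential give
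$$1-b_a\geq1-x+x\,e^{-(1+\theta)t_{v,a}}\geq e^{-(1+\theta)xt_{v,a}}.$$
Hence $\PP(D_v)\geq e^{-(1+\theta)xt_v}$. Taking $t=(1+\theta)t_v$ in \eqref{eq:J}, we obtain
\begin{equation}
\label{eq:mainterm}
\lambda t_v+m^p\chi(\PP(D_v))\geq J^+-\theta\lambda t_v\geq(1-\theta)J^+.
\end{equation}
It remains to show that the cover cannot exploit the fluctuations $Y_v$, which need not be small. Since $\xi_a=1$ whenever $\omega_a\in C_a$, we have $\EE[(\xi_a-x)1_{\omega_a\notin C_a}]=-(1-x)b_a$. By independence,
$$\EE[Y_v1_{D_v}]=-(1-x)\sum_az_{v,a}\ b_a\prod_{a'\neq a}(1-b_{a'}).$$
The numbers $b_a\prod_{a'\neq a}(1-b_{a'})$ are probabilities of disjoint events, so $|\EE[Y_v1_{D_v}]|\leq\tau$. We now use the tangent inequality $|m+Y_v|^p\geq m^p+pm^{p-1}Y_v$, the identity $\EE Y_v=0$ and \eqref{eq:mainterm}:
$$J_v\geq\lambda t_v+m^p\chi(\PP(D_v))-p\,m^{p-1}\kappa\tau\geq(1-2\theta)J^+.$$

By Lemma~\ref{lem:disp}, the three cases include all but at most $\theta|\N|$ indices. Therefore $\val(\pen)\geq(1-\theta)(1-2\theta)J^+d>\gamma'Jd$. \qed

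\subsection{Consequences for least squares}

Since $\Fc$ is itself hard to evaluate, a \emph{solution} of the combinatorial problem is understood as a vector together with a cover of its support.

\begin{corollary}[Approximation threshold]
\label{cor:ls}
Fix a rational $\kappa>0$, and consider the problem
$$\min_{w\in\RR^d}\ \kappa\|y-Xw\|_2^2+\|w\|_2^2+\Fc(\supp(w))$$
with rational data and $\|X\|_{\rm op}\leq1$. For each $\varepsilon>0$, a solution within a factor $\gamma_2(\kappa)+\varepsilon$ of the optimum can be found in deterministic polynomial time. Every fixed factor below $\gamma_2(\kappa)$ is NP-hard to achieve. It is also NP-hard to approximate $\val(\pen^{**})$ within any fixed factor below $\gamma_2(\kappa)/\gc_2(\kappa)$, a number larger than $1$.
\end{corollary}
\begin{proof}
The first hardness claim is Theorem~\ref{thm:hard}. The second follows from it, since $\val(\pen^{**})$ determines $\val(\pen)$ within the factor $\gc$ by Theorem~\ref{thm:ratio}.

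For the algorithm, return $0$ if $\ell(0)=0$. Otherwise $\val(\pen)\geq\min\{\ell(0),\min_AF(A)\}>0$, so it suffices to solve the convex program defining $\val(\Psi_2)$, in the variables $(w,\eta,\delta)$, to an additive accuracy of polynomial bit size. We may impose $\delta\leq1$ and $\|w\|_\infty\leq1+\ell(0)$. Imposing also $\eta\geq\varepsilon'1_V$ costs at most $\varepsilon'\sum_AF(A)$. The objective is then Lipschitz on a rational polytope, with a constant of polynomial bit size, and the ellipsoid method applies.

Round the resulting point with a fixed rational $t\in[\gamma,\gamma+\varepsilon/2]$. The proof of Theorem~\ref{thm:ratio} bounds the expectation of the cost of the selected blocks plus the right-hand side of \eqref{eq:estimator}. Conditionally on the decisions for any set of blocks, this expectation is an explicit sum of products. We can therefore decide on the blocks one by one without increasing it.
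\end{proof}

\section{The case of non-separable regularizers}
\label{sec:general}

We now return to pointwise comparisons, and replace $\|\cdot\|_p^p$ by any function $h:\RR^d\to\RR_+$ that is \emph{monotone}, in the sense that $h(0)=0$ and $h(w)\leq h(w')$ whenever $|w|\leq|w'|$. Convexity is not required. For $G\in\{\Fc,\Fl\}$, let $\Omega_h^G$ be the largest convex positively homogeneous lower bound of $G(\supp(\cdot))+h$. A finite sublinear function is the supremum of its linear minorants, so $\Omega^G_h$ is the support function of
$$K_G=\{s\in\RR^d\ :\ s^\top w\leq G(\supp(w))+h(w)\ \text{ for all }w\}.$$
This set is invariant under changes of signs of the coordinates.

For $h=\|\cdot\|_p^p$, the theorem of \citet{OB} gives $\Omega_h^{\Fc}=\Omega_h^{\Fl}$. For a general $h$, the bound $\Fc\leq(1+\log d)\Fl$ \citep{Lovasz,Chvatal} relates the two functions only up to a logarithmic factor. In fact the identity can fail, but never by more than an absolute constant.

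\begin{theorem}[General regularizers]
\label{thm:general}
For every block system and every monotone $h$,
$$(1-1/e)\,\Omega_h^{\Fc}\ \leq\ \Omega_h^{\Fl}\ \leq\ \Omega_h^{\Fc}.$$
If $h$ is separable, then $\Omega_h^{\Fl}=\Omega_h^{\Fc}$. If $h$ is positively homogeneous of degree $p$, the factor $1-1/e$ can be replaced by
$$\beta_q=\max_{t>0}\ (1-e^{-t})\,t^{-1/q}.$$
For each $p$, the factor $\beta_q$ is best possible, already for $h=\|\cdot\|_\infty^p$. The factor $1-1/e$ is best possible in general.
\end{theorem}
\begin{proof}
The right inequality holds because $\Fl\leq\Fc$. Let $s\in K_{\Fc}$, let $w$ have support $B$, and let $\delta$ be an optimal fractional cover of $B$. Sample $S$ as in \eqref{eq:sample}. Each $i\in B$ lies in $S$ with probability at least $1-e^{-t}$. By sign invariance and monotonicity,
$$(1-e^{-t})\,s^\top w\leq\EE\,|s|^\top|w_S|\leq\EE\big[\Fc(S)+h(w_S)\big]\leq t\,\Fl(B)+h(w).$$
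For $t=1$, this shows that $(1-1/e)s\in K_{\Fl}$. In the homogeneous case, replacing $w$ by $t^{1/p}w$ and dividing by $t$ shows that $(1-e^{-t})t^{-1/q}s\in K_{\Fl}$ for all $t>0$.

Suppose that $h(w)=\sum_ih_i(w_i)$ with $h_i(0)=0$, and let $g_i=\sup_a\,(s_ia-h_i(a))\geq0$. Testing $s\in K_{\Fc}$ on vectors supported in a block $A$ gives $\sum_{i\in A}g_i\leq F(A)$. Hence $s^\top w-h(w)\leq\sum_{i\in B}g_i\leq\sum_A\delta_AF(A)=\Fl(B)$, so $s\in K_{\Fl}$.

For sharpness, let $h=\|\cdot\|_\infty^p$, and take Example~\ref{ex:subsets} with $L=n^2$ and all costs equal to $1/n$. The choice $\delta_A=1/n$ gives $\Fl(V)\leq1$. Therefore
$$\Omega_h^{\Fl}(1_V)\leq\inf_{a>0}\,(1+a^p)/a=c_p.$$
Let $\beta^{(n)}$ be the maximum of $(|B|/d)\,\Fc(B)^{-1/q}$ over non-empty sets $B$, and let $s=c_p1_V/(d\beta^{(n)})$. By Young's inequality,
$$s^\top w\leq c_p\,\Fc(\supp(w))^{1/q}\|w\|_\infty\leq\Fc(\supp(w))+h(w).$$
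Thus $s\in K_{\Fc}$ and $\Omega_h^{\Fc}(1_V)\geq c_p/\beta^{(n)}$. A set $B$ with $\Fc(B)=t$ is covered by $tn$ blocks. It follows that $|B|/d\leq\min\{t,1\}$, and that $|B|/d\leq1-e^{-t}+o(1)$ uniformly for bounded $t$. Since $\min\{t,1\}\,t^{-1/q}$ tends to $0$ both at $0$ and at infinity, $\limsup_n\beta^{(n)}\leq\beta_q$. This proves that $\beta_q$ is best possible.

Finally, the maximum defining $\beta_q$ is attained where $(e^t-1)/t=q$. For $q=e-1$ this gives $t=1$ and $\beta_q=1-1/e$.
\end{proof}

\section{Conclusion}

We showed that the truncated latent group Lasso approximates block-coding problems within the factor $\gamma_p(\kappa)$, and that no polynomial-time method has a better worst-case factor unless $\mathrm{P}=\mathrm{NP}$. The convex envelope has a strictly smaller ratio, but its advantage is of lower order and it is NP-hard to optimize. Fractional covers also determine the homogeneous relaxation of every monotone regularizer up to the factor $1-1/e$.

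These are worst-case statements about objective values, and they leave room for better methods on particular block systems or random designs. Two questions remain. What is the threshold when the size of the blocks, or the number of blocks containing a variable, is bounded? For $p\neq2$, what is the exact threshold of $\ell_p$ regression at a fixed value of $\kappa$?

\begin{thebibliography}{99}
\bibitem[Arora et~al.(1998)]{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem[Axiotis and Sviridenko(2020)]{AS} K.~Axiotis and M.~Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.
\bibitem[Baldassarre et~al.(2013)]{BBCKS} L.~Baldassarre, N.~Bhan, V.~Cevher, A.~Kyrillidis and S.~Satpathi. Group-sparse model selection: hardness and relaxations. arXiv:1303.3207, 2013.
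\bibitem[Bri\"et et~al.(2014)]{BRS} J.~Bri\"et, O.~Regev and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413, 2014.
\bibitem[Chv\'atal(1979)]{Chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4, 1979.
\bibitem[El~Halabi et~al.(2018)]{EBC} M.~El~Halabi, F.~Bach and V.~Cevher. Combinatorial penalties: which structures are preserved by convex relaxations? In \emph{AISTATS}, 2018.
\bibitem[El~Halabi and Cevher(2015)]{EC} M.~El~Halabi and V.~Cevher. A totally unimodular view of structured sparsity. In \emph{AISTATS}, 2015.
\bibitem[Feige(1998)]{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem[Feige et~al.(2004)]{FLT} U.~Feige, L.~Lov\'asz and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40, 2004.
\bibitem[Frangioni and Gentile(2006)]{FG} A.~Frangioni and C.~Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Math. Program.}, 106, 2006.
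\bibitem[G\"unl\"uk and Linderoth(2010)]{GL} O.~G\"unl\"uk and J.~Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. \emph{Math. Program.}, 124, 2010.
\bibitem[Guruswami et~al.(2012)]{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. In \emph{SODA}, 2012.
\bibitem[Huang et~al.(2011)]{HZM} J.~Huang, T.~Zhang and D.~Metaxas. Learning with structured sparsity. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem[Jacob et~al.(2009)]{JOV} L.~Jacob, G.~Obozinski and J.-P.~Vert. Group lasso with overlap and graph lasso. In \emph{ICML}, 2009.
\bibitem[Lin et~al.(2026)]{LMW} H.~Lin, V.~Mirrokni and D.~P.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Lov\'asz(1975)]{Lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.
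\bibitem[Obozinski and Bach(2012)]{OB} G.~Obozinski and F.~Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
\bibitem[Obozinski et~al.(2011)]{OJV} G.~Obozinski, L.~Jacob and J.-P.~Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.
\bibitem[Pilanci et~al.(2015)]{PWE} M.~Pilanci, M.~J.~Wainwright and L.~El~Ghaoui. Sparse learning via Boolean relaxations. \emph{Math. Program.}, 151, 2015.
\bibitem[Raghavan and Thompson(1987)]{RT} P.~Raghavan and C.~D.~Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.
\bibitem[Raz(1998)]{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem[Xie and Deng(2018)]{XD} W.~Xie and X.~Deng. Scalable algorithms for the sparse ridge regression. arXiv:1806.03756, 2018.
\bibitem[Yi and Li(2026)]{YL} S.~Yi and Y.~Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
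\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:size} (Size of the constants)}
\label{app:size}

Since $\gc>1$, the maximum defining $\rho^{\rm c}(\gc)$ is attained at some $x>0$, where $\Mc<M$. Hence $\rho(\gc)>\gc$, which implies $\gamma>\gc$.

For the asymptotics, fix $C>0$ and let $t=C\kappa^{1/p}$, so that $t\to\infty$ and $t\alpha\to0$. Using $\varphi(1)\leq\varphi(x)$,
$$\rho(t)\leq1+\kappa\max_{x\geq-\alpha}(\alpha+x)^{p-1}e^{-tx}=1+\kappa e^{t\alpha}\Big(\frac{p-1}{et}\Big)^{p-1}.$$
For large $\kappa$, the choice $x=(p-1)/t$ gives
$$\rho^{\rm c}(t)\geq\kappa x^{p-1}(1-x)^t=(1-o(1))\,\kappa\Big(\frac{p-1}{et}\Big)^{p-1}.$$
As $\rho^{\rm c}\leq\rho$, both $\rho(t)/t$ and $\rho^{\rm c}(t)/t$ tend to $C^{-p}((p-1)/e)^{p-1}$. This limit is larger or smaller than $1$ according as $C$ is smaller or larger than $((p-1)/e)^{1/q}$, which locates both fixed points.

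For $p=2$, the choice $x=1/\gamma$ in \eqref{eq:gamma2} gives $\gamma\geq\kappa/(e\gamma)$, that is, $\gamma\geq\sqrt{\kappa/e}$. Expanding the numerator in \eqref{eq:gamma2} and using $xe^{-\gamma x}\leq1/(e\gamma)$ gives $\gamma\leq2+\kappa/(e\gamma)\leq2+\sqrt{\kappa/e}$. \qed

\section{Proof of Lemma~\ref{lem:cover} (Coverage)}
\label{app:cover}

We use the following consequence of the PCP and parallel repetition theorems \citep{ALMSS,Raz}; see \citet{Feige} for the regularity. For every $\zeta>0$, there are constants $L_1,L_2$ and a polynomial-time map from 3-CNF formulas to bipartite graphs, regular on each side, whose edges carry maps $\pi_e:[L_1]\to[L_2]$. A labeling satisfies an edge $e$ if $\pi_e$ sends its left label to its right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\zeta$ of them.

The construction follows \citet{Feige}. Let $k$ be the number of left vertices, and fix an integer $n\geq2$. Let $U$ consist of the tuples $(e_1,\dots,e_n,f)$, where the $e_j$ are edges, possibly repeated, with a common right endpoint, and $f$ is a map from $[L_2]$ to $[n]$. Write $v_j$ for the left endpoint of $e_j$. For each left vertex $v$ and each $a\in[L_1]$, let
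$$S_{v,a}=\{(e_1,\dots,e_n,f)\ :\ v_j=v\text{ and }f(\pi_{e_j}(a))=j\text{ for some }j\}.$$
For a uniform element of $U$, each $v_j$ is uniform by regularity. A union bound gives $|S_{v,a}|\leq|U|/k$.

If a labeling satisfies all edges, the $k$ sets given by its left labels cover $U$. Indeed, a tuple whose right endpoint has label $b$ lies in the set chosen for $v_{f(b)}$.

Suppose now that the formula is unsatisfiable. A choice of $tk$ sets, with $t\leq T$, gives a list $I_v\subset[L_1]$ for each left vertex, and these lists have average size $t$. Call $(e_1,\dots,e_n)$ \emph{clean} if the sets $\pi_{e_j}(I_{v_j})$ are pairwise disjoint. For a clean tuple, a uniform $f$ gives an uncovered element with probability at least $(1-1/n)^{\sum_j|I_{v_j}|}$. By Jensen's inequality, the uncovered fraction of $U$ is at least $(1-1/n)^{nt}-\PP(\text{not clean})$.

Fix $D>0$. Let $P$ be the probability that $I_{v_1}$ and $I_{v_2}$ both have size at most $D$ and that their projections intersect. Label each left vertex $v$ uniformly from $I_v$. Independently, label each right vertex by choosing a uniform incident edge and projecting a uniform element of the list at its left end. Use an arbitrary label when a list is empty. This satisfies an expected fraction at least $P/D^2$ of the edges, so $P\leq D^2\zeta$. Markov's inequality and a union bound give
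$$\PP(\text{not clean})\leq nT/D+n^2D^2\zeta.$$
Given $\varepsilon>0$, we can thus choose $n$, then $D$, then $\zeta$, so that the uncovered fraction is at least $e^{-t}-\varepsilon$ for all $t\leq T$. It is also at least $1-t$, by the bound on the sizes of the sets. Choose $t_0\in(0,T]$ such that $1-t\geq e^{-(1+\theta)t}$ on $[0,t_0]$. The lemma follows by taking for $\varepsilon$ the minimum of $e^{-t}-e^{-(1+\theta)t}$ over $[t_0,T]$. \qed

\section{Proof of Lemma~\ref{lem:disp} (Dispersion)}
\label{app:disp}

We use the hardness of smooth label cover \citep{GRSW}, as stated in \citet[Theorem 2.1]{BRS}. For all $\zeta,\varepsilon>0$, there are constants $L,L'$, a constant $D$ that depends on $\zeta$ only, and a polynomial-time map from 3-CNF formulas to regular graphs on a vertex set $\N$. Each edge $e=\{v,v'\}$ carries two maps $\pi_{e,v},\pi_{e,v'}:[L]\to[L']$, and it is satisfied by labels $a,a'$ if $\pi_{e,v}(a)=\pi_{e,v'}(a')$. The following properties hold.
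\begin{itemize}
\item[(i)] If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $\zeta$ of them.
\item[(ii)] For each $v$ and all $a\neq a'$, at most a fraction $\varepsilon$ of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.
\item[(iii)] Every fiber of every map $\pi_{e,v}$ has at most $D$ elements.
\item[(iv)] A set containing a fraction $\theta$ of the vertices spans at least a fraction $\theta^2/2$ of the edges.
\end{itemize}

We may assume that $\tau\leq R$ and $\theta<1$. Choose, in this order,
$$\zeta=\frac{\theta^2}{4}\Big(\frac{\tau^2}{4R^2}\Big)^2,\qquad K=\frac{16D^2R^2}{\tau^2},\qquad\varepsilon=\frac{\theta^2}{4K^2}.$$
The equations are $\sum_az_{v,a}=1$ for all $v$, and
\begin{equation}
\label{eq:fiber}
\sum_{a\in\pi_{e,v}^{-1}(b)}z_{v,a}=\sum_{a\in\pi_{e,v'}^{-1}(b)}z_{v',a}\qquad\text{for all }e=\{v,v'\}\text{ and }b\in[L'].
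\end{equation}
A labeling that satisfies all edges gives a solution made of basis vectors.

Conversely, let $z\in Z$, and suppose that the set $\N_0$ of vertices with $\|z_v\|_2\leq R$ and $\|z_v\|_\infty\geq\tau$ has more than $\theta|\N|$ elements. We decode as in \citet{BRS}. For $v\in\N_0$, let
$$H_v=\{a:|z_{v,a}|\geq\tau/(4D)\},\qquad I_v=\{a:|z_{v,a}|\geq\tau/2\}.$$
Then $|H_v|\leq K$ and $1\leq|I_v|\leq4R^2/\tau^2$. Call an edge \emph{good} if each of its endpoints $v$ lies in $\N_0$ and has $\pi_{e,v}$ injective on $H_v$. By (ii), injectivity fails on at most a fraction $\varepsilon K^2/2$ of the edges at a vertex of $\N_0$. By (iv), the fraction of good edges is therefore at least $\theta^2/2-\varepsilon K^2=\theta^2/4$.

Let $e=\{v,v'\}$ be good. Take $a$ with $|z_{v,a}|\geq\tau$, and let $b=\pi_{e,v}(a)$. The other labels in this fiber lie outside $H_v$, so by (iii) the left-hand side of \eqref{eq:fiber} has absolute value at least $3\tau/4$. On the right-hand side, the labels outside $H_{v'}$ contribute at most $\tau/4$ in absolute value, and at most one label lies in $H_{v'}$. Such a label must therefore exist and belong to $I_{v'}$. Hence $\pi_{e,v}(I_v)$ meets $\pi_{e,v'}(I_{v'})$.

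Label each $v\in\N_0$ uniformly and independently from $I_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\tau^2/(4R^2))^2$. Some labeling thus satisfies at least a fraction $\zeta$ of the edges, and by (i) the formula is satisfiable. \qed

\end{document}
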